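# STRONG CONVERGENCE OF A VISCOSITY METHOD WITH SEVERAL PROJECTION STEPS BEYOND THE COCOERCIVE STEP-SIZE BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a viscosity method with $k\ge2$ projection steps for a variational inequality and finitely many nonexpansive mappings that have a common solution in a Hilbert space. For $k=2$ and a relaxed $(u,v)$-cocoercive, $\mu$-Lipschitz operator with $m=v-u\mu^2>0$, Yuan proved strong convergence for steps below $K=2m/\mu^2$. We extend this theorem to a step range that can be larger by an arbitrary factor. Suppose that the weight $\beta$ of the current iterate exceeds $1/k$ and that the outer weight $\lambda$ of the $W$-mapping is small, in an explicit sense. Then the largest admissible constant step is $(1+o(1))kK/\lambda$ as $m/\mu\to0$. For merely monotone Lipschitz operators the method can diverge. We restore strong convergence by moving the contraction and a fixed $W$-mapping inside the projections. This requires small steps $s_1,\dots,s_k$ and $\beta>\sum s_i^2/(\sum s_i)^2$, and the latter threshold cannot be lowered.

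*Key words and phrases.* variational inequality; relaxed cocoercive mapping; monotone mapping; viscosity method; Lookahead method; step size.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, we write $VI(C,A)$ for the set of $x\in C$ satisfying

$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

Let $T_1,\dots,T_N:C\to C$ be nonexpansive, with common fixed point set $F$, and let $f:C\to C$ be a contraction with coefficient $\alpha\in(0,1)$. We always assume that

$$\Omega=F\cap VI(C,A)\ne\emptyset .$$

For monotone continuous $A$, the set $\Omega$ is closed and convex. Viscosity methods [3] approximate the unique point $q=P_\Omega f(q)$.

Following work of Iiduka and Takahashi [2] on one mapping, Yuan [1] treated the family through the $W$-mapping [4]. For weights $\lambda_{n,j}\in(0,1)$, it is given by

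$$U_{n,0}=I,\qquad U_{n,j}=\lambda_{n,j}T_jU_{n,j-1}+(1-\lambda_{n,j})I,\qquad W_n=U_{n,N}.\tag{1.2}$$

Yuan's algorithm is the case $k=2$ of

$$\begin{cases}x_1\in C,\qquad y_{n,0}=x_n,\\ y_{n,i}=P_C(y_{n,i-1}-s_{n,i}Ay_{n,i-1}),\quad i=1,\dots,k,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_ny_{n,k}.\end{cases}\tag{1.3}$$

In [1, Theorem 3.1], $A$ is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz with $m=v-u\mu^2>0$. The steps lie in a compact subset of $(0,K)$, where $K=2m/\mu^2$. Such an operator is strongly monotone, so $\Omega$ is a singleton; see [5].

The bound $K$ makes each projection step nonexpansive, but it shrinks to zero with $m$. The corresponding bound for cocoercive operators is also imposed in Sulaver's recent theorem for countable $W$-mappings [6]. For a single underrelaxed forward–backward step, without the mappings $T_j$, it can be doubled [7]. Steps of order $1/\mu$ are usually obtained by changing the iteration, as in extragradient and reflected methods [8–10]. Those methods also handle monotone operators.

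If $\alpha_n=0$ and $T_j=I$, then (1.3) is a projected form of the Lookahead method [11], whose stabilizing effect in unconstrained games is studied in [12, 13]. The closest result we know is due to Pethick, Xie and Cevher [14]. They analyze two equal *unconstrained* steps with $\beta_n=\beta>1/2$, for monotone and certain nonmonotone operators. The idea that averaging over several steps damps rotation comes from this literature. We know of no corresponding theorem for plain projected steps on a general convex set.

We prove the following results, for arbitrary $C$.

1. Theorem 3.1 contains Yuan's theorem and enlarges its step range without changing the algorithm. For example, let $\beta_n\ge\beta>1/k$ and $\lambda_{n,N}\le\lambda$. Under the remaining control conditions, a constant step $s$ is admissible if
$$s<\frac{k(1-\lambda)}{\lambda}K\qquad\text{and}\qquad ks\mu\le\frac1{14}\Big(1-\frac1{k\beta}\Big).\tag{1.4}$$
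With $\alpha_n=0$ and $\lambda$ of order $m/\mu$, this reduces the dependence of the iteration count on the condition number from $(\mu/m)^2$ to $\mu/m$ (Corollary 3.2).

2. Under explicit inequalities on $(\beta,\lambda)$, the largest admissible constant step is asymptotic to $kK/\lambda$ as $m/\mu\to0$ (Theorem 3.3 and Corollary 3.7). The inequalities hold for each $\beta>1/k$ and all sufficiently small $\lambda$.

3. When $f$ and a fixed $W$-mapping are placed inside the projections, monotonicity and Lipschitz continuity suffice, provided the steps are small and $\beta>\sum s_i^2/(\sum s_i)^2$ (Theorem 3.4). This covers $v=u\mu^2$ and also yields weak convergence of projected Lookahead. Examples 3.5 and 3.6 show why the new placement and the threshold are needed.

The difficulty is that projected steps can increase the distance to a solution even after averaging. We therefore add to the squared distance a multiple of the work done by $A$ along the $k$ steps. The added term is similar in spirit to Fukushima's gap function [15].

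## 2. PRELIMINARIES

Weak convergence is denoted by $\rightharpoonup$, and $k\ge2$ is a fixed integer.

**Definition 2.1.** A mapping $A:C\to H$ is called

- (i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$;
- (ii) *$\tau$-cocoercive*, where $\tau>0$, if $\langle Ax-Ay,x-y\rangle\ge\tau\|Ax-Ay\|^2$;
- (iii) *relaxed $(u,v)$-cocoercive*, where $u,v>0$, if $\langle Ax-Ay,x-y\rangle\ge-u\|Ax-Ay\|^2+v\|x-y\|^2$.

Each inequality is required for all $x,y\in C$.

If $A$ is $\mu$-Lipschitz and satisfies (iii) with $m=v-u\mu^2\ge0$, then

$$\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2\ge\frac m{\mu^2}\|Ax-Ay\|^2.\tag{2.1}$$

Thus the operators in [1] are $K/2$-cocoercive with $K=2m/\mu^2$.

We use three standard facts; see [17].

- *Minty's lemma.* If $A$ is monotone and continuous, then $z\in C$ belongs to $VI(C,A)$ exactly when $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.
- *Demiclosedness.* If $T$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.
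- *Opial's lemma.* A sequence converges weakly to a point of $\Omega$ if its distance to each point of $\Omega$ converges and all its weak cluster points lie in $\Omega$.

**Lemma 2.2** ([16]). *Let $E_n\ge0$ and $E_{n+1}\le(1-\theta_n)E_n+\theta_nt_n$, where $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $\limsup t_n\le0$. Then $E_n\to0$.*

**Lemma 2.3.** *The mapping $W_n$ is nonexpansive and has fixed point set $F$. If $\lambda_{n,N}\le\lambda<1$, then*

$$\|W_nx-z\|^2\le\|x-z\|^2-\frac{1-\lambda}{\lambda}\|W_nx-x\|^2,\qquad x\in C,\ z\in F.\tag{2.2}$$

*If all weights lie in a compact subset of $(0,1)$, $x_n\rightharpoonup x$ and $W_nx_n-x_n\to0$, then $x\in F$.*

*Proof.* The first assertion is [4, Lemma 3.1]. Inequality (2.2) follows by expanding the squared norm of the last convex combination in (1.2). For the last assertion, pass to a subsequence on which the weights converge. By induction in (1.2), $W_n$ then converges uniformly on bounded sets to a $W$-mapping $W$. Apply demiclosedness to $W$. $\square$

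For the next two lemmas, let $A$ be monotone and $\mu$-Lipschitz. The *cycle* starting at $x\in C$ with positive steps $\mathbf s=(s_1,\dots,s_k)$ is

$$y_0=x,\qquad y_i=P_C(y_{i-1}-s_iAy_{i-1}),\qquad\rho=y_k.$$

We associate with it the quantities

$$d_i=y_{i-1}-y_i,\quad g_i=\frac{d_i}{s_i},\quad g_*=\min_i\|g_i\|,\quad e=x-\rho,\quad\sigma=\sum_i\|d_i\|,\quad S=\sum_is_i,$$

$$\bar A=\frac1k\sum_{i=1}^kAy_{i-1},\qquad\Phi(x,\mathbf s)=\langle\bar A,e\rangle .$$

The characterization of the projection gives

$$\langle Ay_{i-1},y_i-z\rangle\le\langle g_i,y_i-z\rangle,\qquad z\in C.\tag{2.3}$$

Consequently, for $z\in C$,

$$\|d_i\|^2\le s_i\langle Ay_{i-1},d_i\rangle,\tag{2.4}$$

$$\|y_i-z\|^2\le\|y_{i-1}-z\|^2-\|d_i\|^2-2s_i\langle Ay_{i-1},y_i-z\rangle.\tag{2.5}$$

We also have

$$\|Ay_{i-1}-\bar A\|\le\mu\sigma,\qquad\|e\|\le\sigma,\qquad g_*\le\frac\sigma S,\qquad\frac{\sigma^2}S\le\sum_i\frac{\|d_i\|^2}{s_i}.\tag{2.6}$$

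**Lemma 2.4.** *Suppose that $x_n\rightharpoonup z$ and that cycles starting at $x_n$, with steps bounded away from zero, satisfy $\sigma_n\to0$. Then $z\in VI(C,A)$.*

*Proof.* For $y\in C$, monotonicity and (2.3) give, in each cycle,

$$\langle Ay,y-y_1\rangle\ge\langle Ay_1,y-y_1\rangle\ge-(\|g_1\|+\mu\|d_1\|)\|y-y_1\|.$$

Pass to the limit and use Minty's lemma. $\square$

The next estimate is the main tool of the paper.

**Lemma 2.5.** *Consider the cycles of $(x,\mathbf s)$ and $(x',\mathbf s')$, with primes referring to the second. Suppose that $S\mu,S'\mu\le\theta\le1/10$ and $|s_i'-s_i|\le\varepsilon s_i$ for all $i$. Put $R=\|x'-x\|+\varepsilon\sigma$. Then*

$$\Phi(x',\mathbf s')-\Phi(x,\mathbf s)\le\langle\bar A,x'-x\rangle+\Big(g_*+\frac{3\theta\sigma}S\Big)R+3\mu R^2.\tag{2.7}$$

*Proof.* By monotonicity, $I-tA$ is $\sqrt{1+t^2\mu^2}$-Lipschitz. The product of these constants over either cycle is at most $\Lambda=\exp(\theta^2/2)$.

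Put $\nu_i=g_i-Ay_{i-1}$. By (2.3), $y_i=P_C(y_i+t\nu_i)$ for every $t>0$. Taking $t=s_{i+1}$ and using monotonicity, we get

$$\|g_{i+1}\|\le\|\nu_i+Ay_i\|=\|g_i-(Ay_{i-1}-Ay_i)\|\le\sqrt{1+s_i^2\mu^2}\,\|g_i\|.$$

Hence $\|g_k\|\le\Lambda g_*$. Taking $t=s_i'$ instead gives

$$\|P_C(y_{i-1}-s_i'Ay_{i-1})-y_i\|\le|s_i'-s_i|\,\|g_i\|\le\varepsilon\|d_i\|.$$

By induction, $\|y_i'-y_i\|\le\Lambda R$ for all $i$. Therefore $\|\bar A'-\bar A\|\le\mu\Lambda R$ and $\|e'\|\le\sigma+(1+\Lambda)R$.

Now write

$$\Phi(x',\mathbf s')-\Phi(x,\mathbf s)=\langle\bar A,x'-x\rangle+\langle\bar A'-\bar A,e'\rangle+\langle\bar A,\rho-\rho'\rangle.$$

Since $\rho'\in C$, (2.3) and (2.6) bound the last term by $(\|g_k\|+\mu\sigma)\Lambda R$. The last two terms together are thus at most

$$(\Lambda^2g_*+2\Lambda\mu\sigma)R+\Lambda(1+\Lambda)\mu R^2 .$$

To finish, use $g_*\le\sigma/S$, $\mu\le\theta/S$, $\Lambda^2-1+2\Lambda\theta\le3\theta$ and $\Lambda(1+\Lambda)\le3$. $\square$

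**Lemma 2.6.** *Let $\{x_n\}\subset C$, $r_n=\|x_n-q\|$ and $E_n,Q_n\ge0$. Let $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that, for some $c,M>0$ and all large $n$,*

- *(a) $cr_n^2\le E_n\le M\big(r_n^2+(1+r_n)\sqrt{Q_n}\big)$;*
- *(b) $E_{n+1}\le E_n-cQ_n-c\alpha_nr_n^2+2\alpha_n\langle f(q)-q,x_n-q\rangle+M\alpha_n^2(1+r_n^2)$.*

*Suppose also that $\Omega$ contains the limit of every weakly convergent subsequence of $\{x_n\}$ along which $Q_n\to0$. Then $x_n\to q$.*

*Proof.* Use (a) and $2\alpha_n(1+r_n)\sqrt{Q_n}\le Q_n+\alpha_n^2(1+r_n)^2$ in (b). Since $\alpha_n\to0$, there are $c_1,M_1>0$ such that, for large $n$,

$$E_{n+1}\le(1-c_1\alpha_n)E_n+\alpha_nt_n,\qquad t_n=2\langle f(q)-q,x_n-q\rangle+M_1\alpha_n-\frac{cQ_n}{2\alpha_n}.$$

As $t_n\le c_1E_n/2+M_2$ for a constant $M_2$, both $\{E_n\}$ and $\{x_n\}$ are bounded.

If $\limsup t_n>0$, choose a subsequence on which $t_n$ has a positive limit and $x_n\rightharpoonup z$. Along it $Q_n=O(\alpha_n)$, so $z\in\Omega$. Then $\langle f(q)-q,z-q\rangle\le0$, a contradiction. Lemma 2.2 now gives $E_n\to0$. $\square$

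## 3. MAIN RESULTS

**Theorem 3.1.** *Let $K>0$, and let $A:C\to H$ be $\mu$-Lipschitz and $K/2$-cocoercive. In particular, $A$ may be relaxed $(u,v)$-cocoercive with $K=2(v-u\mu^2)/\mu^2>0$. Suppose that $\Omega\neq\emptyset$, and let $\{x_n\}$ be generated by (1.3) under the following conditions:*

- *(C1) $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$;*
- *(C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *(C3) $\beta_n\ge\beta>0$ and $\limsup\beta_n<1$;*
- *(C4) $s_{n,i}\in[a,b]\subset(0,\infty)$ and $s_{n+1,i}-s_{n,i}\to0$ for each $i$;*
- *(C5) all $\lambda_{n,j}$ lie in a compact subset of $(0,1)$, and $\lambda_{n,N}\le\lambda<1$;*
- *(C6) there is $p\in[0,a]$ such that*
$$b+\frac{\lambda p^2}{(1-\lambda)ka}<K+p,$$
*and either $p=0$ or $p\le(1-14kb\mu)ka\beta$.*

*Then $\{x_n\}$ converges strongly to $q=P_\Omega f(q)$.*

For $p=0$, condition (C6) reads $b<K$, so the case $k=2$, $p=0$ contains [1, Theorem 3.1]. For $a=b=p=s$, it becomes (1.4).

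*Proof.* Put $\theta=kb\mu$ and $\psi(y)=\langle Aq,y-q\rangle$, so that $\psi\ge0$ on $C$. We use the notation of Section 2 for the cycle of $(x_n,\mathbf s_n)$, dropping the index $n$ where possible. Define

$$B_i=Ay_{i-1}-Aq,\qquad\bar B=\bar A-Aq,\qquad w=x_n-W_n\rho,\qquad r_n=\|x_n-q\|,$$

$$E_n=r_n^2+2p\big(\Phi(x_n,\mathbf s_n)-\psi(x_n)\big),\qquad Q_n=\sigma^2+\|w\|^2+\|\bar B\|^2.$$

In Steps 1–3 we replace (C6) by one of its consequences: $p\in[0,a]$, and either $p=0$ or $\theta\le1/14$.

*Step 1.* We show that

$$\tfrac13r_n^2\le E_n\le\tfrac43r_n^2.\tag{3.1}$$

Assume $p>0$, and note that $E_n=r_n^2+2p\langle\bar B,e\rangle-2p\psi(\rho)$. Every projection step fixes $q$, so $\|y_i-q\|\le\Lambda r_n$ with $\Lambda=\exp(\theta^2/2)$. Since $p\mu\le1/28$,

$$2p|\langle\bar B,e\rangle|\le2p\mu\Lambda(1+\Lambda)r_n^2\le0.15\,r_n^2.$$

Taking $i=k$ and $z=q$ in (2.3), we obtain

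$$s_k\psi(\rho)\le\langle y_{k-1}-q-s_kB_k,\rho-q\rangle-\|\rho-q\|^2\le\tfrac14\Lambda^2r_n^2.$$

Hence $0\le2p\psi(\rho)\le0.51\,r_n^2$, and (3.1) follows.

*Step 2.* We derive a recursion for $E_n$. Let $\delta=W_n\rho-\rho$, so that $w=e-\delta$. Write $x_{n+1}-q$ as the sum of $\alpha_n(f(q)-q)$ and a convex combination of $f(x_n)-f(q)$, $x_n-q$ and $W_n\rho-q$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (2.2) give

$$\begin{aligned}r_{n+1}^2\le{}&r_n^2-(1-\alpha^2)\alpha_nr_n^2+2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle\\&+\gamma_n\Big(\|\rho-q\|^2-r_n^2-\frac{1-\lambda}\lambda\|\delta\|^2-\beta\|w\|^2\Big).\end{aligned}$$

If $p>0$, apply Lemma 2.5 with $x'=x_{n+1}$ and $\varepsilon_n=\max_i|s_{n+1,i}-s_{n,i}|/a$. Here

$$x_{n+1}-x_n=-\gamma_nw+\alpha_n(f(x_n)-x_n),\qquad R\le\gamma_n\|w\|+\varepsilon_n\sigma+O(\alpha_n(1+r_n)).$$

Moreover,

$$-2p\langle\bar B,w\rangle-\frac{1-\lambda}\lambda\|\delta\|^2\le-2p\langle\bar B,e\rangle+\frac{\lambda p^2}{1-\lambda}\|\bar B\|^2 .$$

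Combining these estimates, we find

$$E_{n+1}\le E_n+\gamma_nD_n-(1-\alpha^2)\alpha_nr_n^2+2\alpha_n\langle f(q)-q,x_n-q\rangle+\zeta_n,\tag{3.2}$$

where

$$\begin{aligned}D_n={}&\|\rho-q\|^2-r_n^2-2p\langle\bar B,e\rangle+\frac{\lambda p^2}{1-\lambda}\|\bar B\|^2\\&+2p\Big(g_*+\frac{3\theta\sigma}S\Big)\|w\|+(6p\mu-\beta)\|w\|^2\end{aligned}\tag{3.3}$$

and

$$\zeta_n=O\big(\varepsilon_nQ_n+\alpha_n(1+r_n)\sqrt{Q_n}+\alpha_n^2(1+r_n^2)\big).$$

The implied constants do not depend on $n$.

*Step 3.* We show that $x_n\to q$ whenever

$$D_n\le-cQ_n\quad\text{for some }c>0\text{ and all }n.\tag{3.4}$$

We have $\liminf\gamma_n>0$ and $\varepsilon_n\to0$. Thus (3.1), (3.2) and Young's inequality give conditions (a) and (b) of Lemma 2.6. If $Q_n\to0$ along a subsequence, then $\sigma_n\to0$ and $W_n\rho_n-\rho_n\to0$ along it. By Lemmas 2.3 and 2.4, its weak cluster points lie in $\Omega$. So Lemma 2.6 applies.

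*Step 4.* We deduce (3.4) from (C6). Summing (2.5) with $z=q$ gives

$$\|\rho-q\|^2-r_n^2\le\sum_i\Big(2s_i\langle B_i,d_i\rangle-\|d_i\|^2-2s_i\langle B_i,y_{i-1}-q\rangle\Big)-2s_k\psi(\rho).\tag{3.5}$$

We use the identity

$$2s_i\langle B_i,d_i\rangle-\|d_i\|^2=s_i(s_i-p)\|B_i\|^2-\Big(1-\frac p{s_i}\Big)\|d_i-s_iB_i\|^2+2p\langle B_i,d_i\rangle-\frac p{s_i}\|d_i\|^2$$

and the estimates

$$2\langle B_i,y_{i-1}-q\rangle\ge K\|B_i\|^2,\qquad\sum_i\langle B_i,d_i\rangle\le\langle\bar B,e\rangle+\mu\sigma^2,\qquad k\|\bar B\|^2\le\sum_i\|B_i\|^2.$$

Together with (2.6), they yield

$$\begin{aligned}D_n\le{}&-\Big(a(K+p-b)-\frac{\lambda p^2}{(1-\lambda)k}\Big)\sum_i\|B_i\|^2-\sum_i\Big(1-\frac p{s_i}\Big)\|d_i-s_iB_i\|^2\\&-\beta\|w\|^2-\frac pS\Big((1-2\theta)\sigma^2-2(1+3\theta)\sigma\|w\|-6\theta\|w\|^2\Big).\end{aligned}\tag{3.6}$$

The first bracket is positive by (C6). If $p=0$, then (3.4) follows from $\|d_i\|\le\|d_i-s_iB_i\|+b\|B_i\|$.

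If $p>0$, then $\beta S/p\ge(1-14\theta)^{-1}\ge1+14\theta+196\theta^2$. For $0<\theta<1/14$,

$$(1-2\theta)(1+8\theta+196\theta^2)-(1+3\theta)^2=171\theta^2-392\theta^3>0.$$

Hence the second line of (3.6) is negative definite in $(\sigma,\|w\|)$, uniformly in $n$. This proves (3.4). $\square$

When $m>0$, the set $\Omega$ is a singleton and the viscosity term can be omitted. The longer steps then give a faster linear rate.

**Corollary 3.2.** *Let $A$ be relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz with $m=v-u\mu^2>0$, and let $\Omega\ne\emptyset$. In (1.3), take*

$$k=2,\quad\alpha_n=0,\quad\beta_n=\tfrac34,\quad\gamma_n=\tfrac14,\quad s_{n,i}=\frac1{84\mu},\quad\lambda_{n,N}\le\lambda,$$

*where $\lambda\in(0,1)$ and $\lambda/(1-\lambda)\le168m/\mu$. Then*

$$\|x_{n+1}-q\|^2\le4\Big(1-\frac m{448\mu}\Big)^n\|x_1-q\|^2.$$

*Proof.* Take $p=s=1/(84\mu)$ and $\beta=3/4$, so that $p=(1-14ks\mu)ks\beta$. Inequality (3.2) holds with $\zeta_n=0$. In Step 4, use the following consequence of (2.1):

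$$2\langle B_i,y_{i-1}-q\rangle\ge m\|y_{i-1}-q\|^2+\tfrac K2\|B_i\|^2.$$

The first bracket in (3.6), with $K/2$ in place of $K$, is nonnegative. Therefore $D_n\le-smr_n^2$. By (3.1), $E_{n+1}\le(1-3sm/16)E_n$, and the claim follows. $\square$

Next we remove the factor $1-\lambda$ from (1.4).

**Theorem 3.3.** *Let $A$ be as in Theorem 3.1, let $\Omega\ne\emptyset$, and assume (C1)–(C5) with a constant step $s_{n,i}=s$. Suppose that*

$$(k-1)\lambda\le(1-\lambda)^2,\qquad(1-\lambda)^2(1-\beta)<(k-1)(1-2\lambda)\beta.\tag{3.7}$$

*For each $\epsilon\in(0,1)$ there is $\theta_0>0$, depending only on $k,\beta,\lambda,\epsilon$, such that $x_n\to q$ whenever*

$$s\le(1-\epsilon)\frac{kK}\lambda\qquad\text{and}\qquad ks\mu\le\theta_0.$$

*Proof.* Put $\eta=1-\lambda$ and $p=\eta s$, and assume $\theta=ks\mu\le1/14$. By Steps 1–3 above, it suffices to verify (3.4). Define

$$\xi=s\bar B,\qquad d^*=d_1-\lambda\xi,\qquad e^*=y_1-\rho,\qquad Y^2=\frac1{k-1}\sum_{i=2}^k\|d_i\|^2,$$

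$$X=\langle\xi,e^*\rangle,\qquad\Psi=s\langle Aq,e^*\rangle.$$

Then $sg_*\le Y$, $\|e^*\|\le(k-1)Y$ and $\Psi\ge-s\psi(\rho)$. Below, $\mathcal R$ denotes any term bounded by an absolute constant times $\theta(\sigma^2+\|w\|^2)$.

By (3.5), (2.6) and cocoercivity,

$$\|\rho-q\|^2-r_n^2\le2\langle\xi,e\rangle-\sum_i\|d_i\|^2-\frac{kK}s\|\xi\|^2-2s\psi(\rho)+\mathcal R.$$

Insert this into (3.3), and use $kK/s\ge\lambda(1+\epsilon)$ and $e=d_1+e^*$. We get

$$D_n\le-\lambda\epsilon\|\xi\|^2-\|d^*\|^2+2\lambda X-(k-1)Y^2-2s\psi(\rho)+2\eta Y\|w\|-\beta\|w\|^2+\mathcal R.\tag{3.8}$$

To bound $X$, apply (2.3) with $i=1$ and $z=\rho$, and separately sum (2.4) over $i\ge2$. In view of (2.6), this gives

$$\eta X+\Psi\le\langle d^*,e^*\rangle+\mathcal R,\qquad(k-1)Y^2\le X+\Psi+\mathcal R.$$

Let $t=\eta/(k-1)$. Multiply the first inequality by $2t$ and the second by $2(t\eta-\lambda)$, which is nonnegative by (3.7). Adding, we obtain

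$$2\lambda X\le2\eta\|d^*\|Y-2\big(\eta^2-(k-1)\lambda\big)Y^2-2\lambda(1+t)\Psi+\mathcal R.$$

Since $\lambda(1+t)\le1$, the term containing $\Psi$ is at most $2s\psi(\rho)$. Substitution in (3.8) yields

$$\begin{aligned}D_n\le{}&-\lambda\epsilon\|\xi\|^2-(\|d^*\|-\eta Y)^2-\beta\Big(\|w\|-\frac{\eta Y}\beta\Big)^2\\&-\Big((k-1)(1-2\lambda)-\frac{\eta^2(1-\beta)}\beta\Big)Y^2+\mathcal R.\end{aligned}$$

By (3.7), the right-hand side without $\mathcal R$ is negative definite in $(\|\xi\|,\|d^*\|,\|w\|,Y)$. Its coefficients depend only on $k,\beta,\lambda,\epsilon$. Since $\sigma\le\|d^*\|+\lambda\|\xi\|+(k-1)Y$, it absorbs $\mathcal R$ for sufficiently small $\theta$. This proves (3.4). $\square$

We now dispense with cocoercivity.

**Theorem 3.4.** *Let $A:C\to H$ be monotone and $\mu$-Lipschitz, let $\Omega\neq\emptyset$, and let $W$ be a $W$-mapping with fixed weights in $(0,1)$. Fix $s_1,\dots,s_k>0$, and put*

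$$S=\sum_is_i,\qquad\chi=\frac{\sum_is_i^2}{S^2},\qquad\tilde A=A+\frac\mu2(I-W).$$

*Suppose that $\chi<\beta\le\beta_n\le\beta'<1$ and $S\mu\le(\beta-\chi)^2/400$. Define*

$$\begin{cases}x_1\in C,\qquad y_{n,0}=x_n,\qquad h_n=\alpha_n(x_n-f(x_n)),\\ y_{n,i}=P_C\big(y_{n,i-1}-s_i(\tilde Ay_{n,i-1}+h_n)\big),\quad i=1,\dots,k,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)y_{n,k}.\end{cases}\tag{3.9}$$

- *(i) If $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to q=P_\Omega f(q)$.*
- *(ii) If $\alpha_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* *Step 1.* The mapping $\tilde A$ is monotone and $2\mu$-Lipschitz, and $\Omega\subset VI(C,\tilde A)$. Conversely, if $x\in VI(C,\tilde A)$ and $z\in\Omega$, then

$$0\ge\langle\tilde Ax,x-z\rangle\ge\frac\mu2\langle x-Wx,x-z\rangle\ge\frac\mu4\|x-Wx\|^2.$$

Hence $x\in F$, so $\tilde Ax=Ax$ and $x\in\Omega$. Thus $VI(C,\tilde A)=\Omega$.

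*Step 2.* Put $\epsilon=(\beta-\chi)/2\le1/2$, $\theta=2S\mu\le\epsilon^2/50$, $p=2S/\epsilon$ and $\gamma_n=1-\beta_n$. Let $\Phi(x)$ denote $\Phi(x,\mathbf s)$ for the operator $\tilde A$. By (2.4) and (2.6), $\Phi\ge0$, because $\theta<1$. For $z\in\Omega$, set

$$E_n=\|x_n-z\|^2+2p\Phi(x_n).$$

The symbols $y_i,d_i,g_i,e,\sigma,\bar A$ will refer to the cycle in (3.9), whose operator is $\tilde A+h_n$. Its points differ by $O(\|h_n\|)$ from those of the cycle for $\tilde A$ starting at $x_n$. The same is therefore true of $g_*$, $\sigma$ and $\bar A$. Write

$$t_i=\frac{s_i}S,\qquad\bar g=\frac eS=\sum_it_ig_i,\qquad V=\sum_it_i\|g_i\|^2,\qquad Z=V-\|\bar g\|^2=\sum_it_i\|g_i-\bar g\|^2.$$

Then $\|e\|\le\sigma\le S\sqrt V$. Apply Lemma 2.5 to $\tilde A$, with $x'=x_{n+1}=x_n-\gamma_ne$ and equal step vectors. It gives

$$\frac{\Phi(x_{n+1})-\Phi(x_n)}{\gamma_n}\le-\langle\bar A,e\rangle+\frac S2(V+\|\bar g\|^2)+6\theta SV+O(\|h_n\|\sigma).\tag{3.10}$$

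By (2.4), the numbers $a_i=\langle\tilde Ay_{i-1}+h_n,d_i\rangle-s_i\|g_i\|^2$ are nonnegative. By (2.6),

$$\sum_ia_i\le\langle\bar A,e\rangle-SV+\theta SV.$$

Now sum (2.5), using $\langle\tilde Ay_{i-1},y_{i-1}-z\rangle\ge0$ and $s_i\le p$. We obtain

$$\|\rho-z\|^2-\|x_n-z\|^2\le\sum_i\|d_i\|^2+2p\sum_ia_i-2S\langle h_n,x_n-z\rangle+2S\|h_n\|\sigma.$$

Also,

$$\|x_{n+1}-z\|^2-\|x_n-z\|^2=\gamma_n\big(\|\rho-z\|^2-\|x_n-z\|^2-\beta_n\|e\|^2\big).$$

On adding $2p\gamma_n$ times (3.10), the terms $\langle\bar A,e\rangle$ cancel, and we are left with

$$\begin{aligned}\frac{E_{n+1}-E_n}{\gamma_n}\le{}&S^2\Big(\sum_it_i^2\|g_i\|^2-\beta\|\bar g\|^2-\frac2\epsilon Z+\frac{28\theta}\epsilon V\Big)\\&-2S\langle h_n,x_n-z\rangle+O(\|h_n\|\sigma).\end{aligned}$$

Furthermore,

$$\sum_it_i^2\|g_i\|^2\le\chi\|\bar g\|^2+2\|\bar g\|\sqrt Z+Z\le(\chi+\epsilon)\|\bar g\|^2+\Big(1+\frac1\epsilon\Big)Z.$$

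Since $\beta=\chi+2\epsilon$ and $1/\epsilon-1\ge\epsilon$, the large bracket is at most $(-\epsilon+28\theta/\epsilon)V\le-2\epsilon V/5$. Therefore

$$E_{n+1}\le E_n-\tfrac25\epsilon\gamma_n\sigma^2-2\gamma_nS\langle h_n,x_n-z\rangle+O(\|h_n\|\sigma).\tag{3.11}$$

*Step 3.* To prove (i), take $z=q$ and $r_n=\|x_n-q\|$. Let $\sqrt{Q_n}$ be the value of $\sigma$ for the cycle of $\tilde A$ starting at $x_n$. Then

$$\sigma=\sqrt{Q_n}+O(\|h_n\|),\qquad\|h_n\|=O(\alpha_n(1+r_n)),\qquad\Phi(x_n)=O\big((1+r_n)\sqrt{Q_n}\big),$$

and

$$\langle h_n,x_n-q\rangle\ge\alpha_n\big((1-\alpha)r_n^2-\langle f(q)-q,x_n-q\rangle\big).$$

By (3.11) and Young's inequality, conditions (a) and (b) of Lemma 2.6 hold with $\gamma_nS\alpha_n$ in place of $\alpha_n$. The condition on weak limits follows from Lemma 2.4 and Step 1. Hence $x_n\to q$.

In case (ii), $h_n=0$. By (3.11), $E_n$ converges for each $z\in\Omega$, the sequence $\{x_n\}$ is bounded, and $\sum\sigma_n^2<\infty$. Thus $\Phi(x_n)\to0$, so $\|x_n-z\|$ converges. Lemma 2.4 and Opial's lemma complete the proof. $\square$

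In the following examples, $H=\mathbb C$ is regarded as a real Hilbert space, and

$$Ax=(m+\mathrm i\omega)x,\qquad m\ge0,\quad\omega>0,\quad m^2+\omega^2=\mu^2.$$

This mapping is $\mu$-Lipschitz and relaxed $(u,m+u\mu^2)$-cocoercive for every $u>0$. We put $\kappa=m/\mu$ and $x_1=1$, and we assume (C1)–(C3) when discussing (1.3).

**Example 3.5.** Let $C=\{x:\operatorname{Im}x\ge0\}$, and use a constant step $s$ with $sm<1$. Write

$$1-sm+\mathrm is\omega=Le^{\mathrm i\varphi},\qquad L=\sqrt{1-2sm+s^2\mu^2},\qquad0<\varphi<\pi/2.$$

Let $\Sigma$ be the closed sector $0\le\arg x\le\varphi$, and put $l(x)=\operatorname{Re}(Le^{-\mathrm i\varphi}x)$. A cycle starting at $x\in\Sigma$ ends at the nonnegative real number $(1-sm)^{k-1}l(x)$.

(a) Take $f=0$, $T_j=I$ for $j<N$, $T_Nx=P_C(e^{\mathrm i\varphi}x)$ and $\lambda_{n,N}=\lambda$. Then $\Omega=\{0\}$. The iterates of (1.3) stay in $\Sigma$ and satisfy

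$$l(x_{n+1})=\big(1-\alpha_n+\gamma_n(\Gamma-1)\big)l(x_n),\qquad\Gamma=(1-sm)^{k-1}\big((1-\lambda)(1-sm)+\lambda L\big).$$

They are unbounded if $\Gamma>1$. For $m=0$ this happens for every $s>0$ and every $\lambda\in(0,1)$. For $m>0$ and $s=tK$ with $t$ fixed,

$$\Gamma=1+2t(\lambda t-k)\kappa^2+O(\kappa^4).$$

Thus (1.3) diverges if $t>k/\lambda$ and $\kappa$ is small.

(b) Take $m=0$, all $T_j=I$, and $f\equiv1+\mathrm is\mu\in\Sigma$. Then $\Omega=[0,\infty)$ and $q=1$. The iterates of (1.3) stay in $\Sigma$ and satisfy

$$l(x_{n+1})=\alpha_n(1+s^2\mu^2)+(1-\alpha_n)l(x_n),\qquad\operatorname{Im}x_{n+1}=\alpha_ns\mu+\beta_n\operatorname{Im}x_n.$$

Hence $x_n\to1+s^2\mu^2\ne q$. In Theorem 3.4, therefore, neither $W$ nor $f$ can be left in the position it has in (1.3).

**Example 3.6.** Let $C=\mathbb C$, all $T_j=I$, $f=0$ and $\beta_n=\beta$, with steps independent of $n$. Both (1.3) and (3.9) multiply $x_n$ by a number tending to $\beta+(1-\beta)G$, where $G=\prod_i(1-s_i(m+\mathrm i\omega))$. We have

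$$|\beta+(1-\beta)G|^2=1+(1-\beta)\big(|G|^2-1-\beta|1-G|^2\big).$$

(a) For $m=0$, the last bracket equals $S^2\mu^2(\chi-\beta+O(S\mu))$. If $\beta<\chi$, the iterates diverge for all sufficiently small $S$. So the threshold in Theorem 3.4 cannot be lowered.

(b) For $m>0$ and $s_i=tK$, the bracket equals $4kt\kappa^2(t(1-k\beta)-1)+O(\kappa^3)$. If $\beta<1/k$, the iterates of (1.3) diverge when $t>1/(1-k\beta)$ and $\kappa$ is small, however small $\lambda$ is.

(c) For $m>0$, $k=2$ and $s_1,s_2<K$, we have $\operatorname{Re}G\ge1-8\kappa^2$. With $\alpha_n=0$, a fixed reduction of the error then takes at least order $\kappa^{-2}$ iterations. Corollary 3.2 needs only order $\kappa^{-1}$.

Call a constant step *admissible* for $(u,v,\mu,k,\beta,\lambda)$ if (1.3) converges to $q$ for all data with these constants and $\Omega\neq\emptyset$, and for all controls satisfying (C1)–(C5) with $\beta_n=\beta$ and $\lambda_{n,N}=\lambda$. Let $s^*$ be the supremum of the numbers $s$ such that every step in $(0,s)$ is admissible.

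**Corollary 3.7.** *Fix $k\ge2$ and $\beta,\lambda\in(0,1)$ satisfying (3.7), and let $m=v-u\mu^2>0$. Then*

$$s^*=(1+o(1))\,\frac k\lambda\cdot\frac{2(v-u\mu^2)}{\mu^2}\qquad\text{as }m/\mu\to0.$$

*Proof.* If $s\le(1-\epsilon)kK/\lambda$, then $ks\mu\le2k^2m/(\lambda\mu)$. So Theorem 3.3 applies once $m/\mu$ is small. By Example 3.5(a), the step $(1+\epsilon)kK/\lambda$ is not admissible for small $m/\mu$. $\square$

**Remark 3.8.** For Yuan's algorithm with $\beta=2/3$ and $\lambda=1/3$, condition (3.7) holds, and $s^*$ is asymptotic to $6K$.

The numerical constants $14$, $448$ and $400$ have not been optimized. We do not determine $s^*$ for a fixed ratio $m/\mu$, nor its exact asymptotics outside (3.7). Extragradient methods already solve the monotone problem and attain the order $\mu/m$, with better constants. Our results show when ordinary projection steps and averaging are enough to do the same.
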